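# Exact Concealment of Collusion in Crowdsourcing for Labeling Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers who collude on a labeling task submit copies of one label. Song, Liu and Zhang (2021) showed that, under an identifiability assumption, the probability that two given workers collude can be estimated consistently, even if partners change between tasks. This paper shows that their guarantee cannot be extended to the fraction of workers who collude. We study their model when coalitions are redrawn on each task and answer independently through one confusion matrix with positive entries. Take any two lists of coalition sizes that have the same total and sums of squares at most $V$. With $O(\sqrt V\log(1/\delta))$ additional workers, we construct two collusion schemes that realize these lists with probability at least $1-\delta$ and have exactly the same label distribution. The order $\sqrt V$ is necessary when $\delta$ is small, one sum of squares is $V$, and the other is at most $V/2$. Consequently, for $W\to\infty$ workers, the minimax absolute error is $1/2-W^{-1/2+o(1)}$ for the expected fraction of colluding workers and $1/2-W^{-1/3+o(1)}$ for the expected fraction of duplicated labels. Both rates hold for every number of tasks, with the confusion matrix and all true labels known. Constants depend only on the confusion matrix.

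**Keywords:** crowdsourcing, collusion, divide and color model, identifiability, minimax lower bound

## 1. Introduction

Crowdsourcing platforms improve the quality of labels by asking many workers the same question. The benefit depends on how many of the answers were produced independently. Workers who share answers, or who operate several accounts, turn one opinion into many paid labels. A requester would therefore like to know how often a worker colludes and how many of the purchased labels are copies.

Song et al. (2021) introduced a model in which a worker may have different partners on different tasks. They summarize the coalitions by the probabilities $H_{i,j}$ that workers $i$ and $j$ collude. Assuming identifiability, they prove that their method, PROCAP, estimates these probabilities at rate $T^{-1/2}$ from $T$ tasks and recovers the nonzero ones. The pairwise probabilities do not answer the requester's questions, however. A worker who always has one random partner can have the same $H_{i,j}$ as a worker who occasionally joins a large coalition.

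It is natural to attribute this limitation to the pairwise likelihood. Small and large coalitions produce different higher-order correlations, and a full likelihood would use all of them. Colluders can mask these correlations approximately by adding noise, but any remaining difference is detected once there are enough tasks.

In this study, we show that the difference can be removed entirely. We work with coalitions that answer independently through a common confusion matrix with positive entries. For every such matrix and every sufficiently large crowd, we construct two schemes with the same joint distribution of true and submitted labels. In one, each worker colludes on at most 1% of the tasks. In the other, each worker colludes on at least 99% of them.

This example is a case of a square-root law. Any list of coalition sizes can be disguised as any other list with the same total by adding a group of *decoy* workers. For a fixed small failure probability, and lists whose sums of squares differ by a factor of at least two, the number of decoys needed has the order of the square root of the larger sum. The sum of squared coalition sizes equals the number of workers plus twice the number of colluding pairs. Thus the pairwise quantity that PROCAP measures sets the price of concealment against every method. The law also gives the minimax errors for the requester's two questions, up to logarithmic factors in their distance from $1/2$.

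Section 2 specifies the model, and Section 3 describes the construction. Section 4 states the square-root law, and Section 5 applies it to estimation. Earlier work is discussed in Section 6 and open questions in Section 7. The appendices contain the proofs.

## 2. Setup

There are $W$ workers, $T$ tasks and $C\ge2$ possible labels, and every worker labels every task. We fix a confusion matrix $\boldsymbol a=(a_{y,l})$ and class probabilities $m_y$, all positive. Throughout, $c$ denotes a positive constant that depends only on $\boldsymbol a$ and may change between occurrences.

A *scheme* $\nu$ is a probability distribution on the partitions of the workers. Tasks are independent, and each is generated as follows.

1. A true label $Y\sim\boldsymbol m$ and a partition $\pi\sim\nu$ are drawn independently.
2. Each block of $\pi$, called a *coalition*, independently draws a label from row $Y$ of $\boldsymbol a$.
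3. Worker $i$ submits the label $L_i$ of its coalition.

A worker *colludes* on a task if its coalition has at least two members. Let $Z_{i,j}$ indicate that $i$ and $j$ share a coalition, and let $H_{i,j}=\mathbb E Z_{i,j}$. The colluding and non-colluding assumptions of Song et al. (2021, Section 3.2) both hold exactly, with all individual and pairwise confusion matrices equal to $\boldsymbol a$. Their simulated Scenarios 1 and 5 are instances. Our impossibility results also apply to any larger model that contains this one.

Two schemes are *indistinguishable* if they give the same distribution of $(Y,L_1,\dots,L_W)$. No number of tasks can separate them, even when the true labels are revealed. They also have the same $H_{i,j}$, because

$$p(L_i=L_j=1\mid Y=y)=a_{y,1}^2+H_{i,j}\,a_{y,1}(1-a_{y,1}).$$

A *profile* $\lambda$ of $n$ is a multiset of positive integers with sum $n$. We write $V(\lambda)=\sum_i\lambda_i^2$. For the coalition sizes of a partition $\pi$, this quantity is

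$$V(\pi)=\sum_{B\in\pi}|B|^2=W+2\sum_{i<j}Z_{i,j}.$$

A partition *contains* $\lambda$ if $\lambda$ is a sub-multiset of its coalition sizes. The other $W-n$ workers are the decoys on that task.

## 3. Collusion Concealment

The schemes we construct are *exchangeable*: on each task, they draw the coalition sizes and then assign the workers to coalitions uniformly at random. Such schemes can be represented by polynomials.

### 3.1 Generating Polynomials

Introduce variables $x_2,x_3,\dots$, set $x_0=x_1=1$, and write $x^\lambda=\prod_i x_{\lambda_i}$. The *size* of a monomial is the sum of the indices of its variables, counted with multiplicity. The size of a polynomial is the largest size of its monomials, and $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.

Padding each monomial with singletons identifies exchangeable schemes on $W$ workers with polynomials of size at most $W$ whose coefficients are nonnegative and sum to one.

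For $f\in\mathbb R^C$, let $\tau_y(f)=\sum_l a_{y,l}f_l$. Products and powers of vectors are taken entrywise. We evaluate polynomials on

$$\Omega=\{(y,u):1\le y\le C,\ u\in(0,\infty)^C,\ \tau_y(u)=1\}$$

by substituting $x_k=\tau_y(u^k)$, and we write $F\equiv G$ for equality on $\Omega$.

The polynomial of a scheme evaluates to $\mathbb E[\prod_i u_{L_i}\mid Y=y]$. This expression is homogeneous in $u$, so its values on $\Omega$ determine the distribution of the label counts given $Y$. By exchangeability, they determine the distribution of the labels. Hence two exchangeable schemes on $W$ workers are indistinguishable whenever their polynomials agree on $\Omega$.

### 3.2 The Decoy Pool

For $s\ge0$ and $j\ge2$, a *gadget* of type $(s,j)$ consists of $j2^s$ workers and a fair random sign. If the sign is $+1$, the workers form one coalition. Otherwise they form $j$ coalitions of size $2^s$. We call $s$ the *scale* of the gadget. Its *contrast* is the following function on $\Omega$:

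$$w_{s,j}=\frac{x_{j2^s}-x_{2^s}^{\,j}}{x_{j2^s}+x_{2^s}^{\,j}}. \tag{1}$$

The decoy pool has three integer parameters: a top scale $h$, a precision $J$, and a constant $d$ fixed in Lemma 7. For each $0\le s\le h+d$ and $2\le j\le d$, it has $N_s$ independent gadgets of type $(s,j)$, where

$$N_s=2dJ\lceil\rho_s^{-2}\rceil,\qquad \rho_s=\min\{1,2^{(s-h)/4}\}. \tag{2}$$

The number of workers in the pool is

$$D\le cJ\sum_{s=0}^{h+d}2^s\bigl(1+2^{(h-s)/2}\bigr)\le cJ2^h. \tag{3}$$

Let $\xi$ be the vector of signs, let $x^\xi$ be the monomial of the resulting coalition sizes, and let $\beta=\mathbb E x^\xi$.

### 3.3 Reweighting the Decoys

To hide a profile $\lambda$, we change the distribution of the signs so that the pool compensates for it. If $S$ is a set of gadgets and $\xi_S$ is the product of their signs, independence gives

$$\mathbb E[\xi_S\,x^\xi]\equiv\beta\prod_{g\in S}w_{\mathrm{type}(g)}. \tag{4}$$

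Multiplying $\beta$ by a polynomial in the contrasts therefore amounts to reweighting the signs. We would like to multiply by $1/x^\lambda$. The difficulty is that the weights must remain nonnegative, although $\lambda$ may involve far more workers than the pool.

We address this with an exact change of scale. A contrast at scale $s$ equals $O(4^{s-h})$ times a polynomial in contrasts near the top scale, plus terms of high degree at the intermediate scales. The terms of high degree barely change the weights, because the pool has many small gadgets. As a result, a coalition of size $k$ changes the weights by $O(k^2/4^h)$, and it is enough to take $4^h$ proportional to $V(\lambda)$.

A signed error of norm $O(4^{-J})$ remains. We absorb it by adding the same small nonnegative component to all the schemes, which makes the equality exact.

## 4. Theoretical Properties

This section states the square-root law. The proofs are in Appendix B. We begin with the construction.

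**Theorem 1 (Exact concealment)** *There is a constant $c$, depending only on $\boldsymbol a$, with the following property. Let $\lambda^1,\dots,\lambda^M$ be profiles of the same $n\ge1$ with $V(\lambda^i)\le V$, and let $0<\delta\le1/2$. If*

$$W\ge n+c\sqrt V\log(M/\delta),$$

*then there are mutually indistinguishable exchangeable schemes $\nu_1,\dots,\nu_M$ on $W$ workers such that*

$$\nu_i(\pi\text{ contains }\lambda^i)\ge1-\delta\qquad\text{for all }i.$$

*No coalition in these schemes has more than $c\sqrt V$ members.*

The profiles need not have any moment in common beyond their total. Since $V(\lambda)\le n\max_i\lambda_i$, for fixed $M$ and $\delta$ a vanishing fraction of decoys suffices whenever the largest coalition has size $o(n)$.

The converse rests on the fact that a single task carries information about the magnitude of $V(\pi)$. Let $\gamma=\min_y a_{y,1}(1-a_{y,1})/528$.

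**Theorem 2 (Visibility of the number of colluding pairs)** *For every $W$ and $v>0$, there is a statistic $S_v(Y,L_1,\dots,L_W)\in[-1,1]$, depending on $\boldsymbol a$, such that*

$$\mathbb E[S_v\mid\pi]\le-\gamma\ \text{ if }V(\pi)\le v,\qquad \mathbb E[S_v\mid\pi]\ge\gamma\ \text{ if }V(\pi)\ge 3v/2.$$

*Consequently, indistinguishable schemes $\nu,\nu'$, exchangeable or not, satisfy*

$$\nu\bigl(V(\pi)>v\bigr)+\nu'\bigl(V(\pi)<3v/2\bigr)\ge\gamma.$$

For profiles $\lambda,\lambda'$ of $n$, let $D_\delta(\lambda,\lambda')$ be the least $D$ for which two indistinguishable schemes on $n+D$ workers contain $\lambda$ and $\lambda'$, respectively, with probability at least $1-\delta$.

**Theorem 3 (Square-root law)** *If $V(\lambda)\ge2V(\lambda')$ and $0<\delta<\gamma/2$, then*

$$\sqrt{V(\lambda)/6}\le D_\delta(\lambda,\lambda')\le c\sqrt{V(\lambda)}\log(1/\delta).$$

For fixed $\delta$, the bounds match for every such pair of profiles. For example, disguising $n$ workers in coalitions of size $k\ge2$ as $n$ independent workers takes $\Theta(\sqrt{nk})$ decoys.

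## 5. Collusion Rate Inference

Let $\mathrm{col}(\pi)$ be the fraction of workers who collude. Let $\mathrm{dup}(\pi)=1-|\pi|/W$ be the fraction of labels discarded when one label is kept per coalition. For either function $f$, define

$$R^f_{W,T}=\inf_{\hat\theta}\sup_\nu\ \mathbb E\bigl|\hat\theta-\mathbb E_\nu f(\pi)\bigr|.$$

The estimator may use $\boldsymbol a$, $\boldsymbol m$, and the true and submitted labels of all $T$ tasks. The constant estimate $1/2$ has error at most $1/2$, so $1/2-R^f_{W,T}$ measures the improvement over that bound.

**Theorem 4 (Minimax error)** *There are constants $c$ and $W_0$, depending only on $\boldsymbol a$, such that for all $W\ge W_0$ and all $T\ge1$,*

$$\frac1{cW^{1/2}}\le\frac12-R^{\mathrm{col}}_{W,T}\le\frac{c\log W}{W^{1/2}},\qquad\quad \frac1{cW^{1/3}}\le\frac12-R^{\mathrm{dup}}_{W,T}\le\frac{c(\log W)^{2/3}}{W^{1/3}}.$$

*Each right-hand inequality is witnessed by two indistinguishable exchangeable schemes.*

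Up to logarithmic factors, an unlimited number of tasks gives no larger improvement than one task. Under an exchangeable scheme, $\mathbb E\,\mathrm{col}(\pi)$ is also the probability that any given worker colludes. The two schemes for $\mathrm{col}$ therefore give the example in the introduction.

Sparsity of $H_{i,j}$, which motivates the penalty in PROCAP, does not remove the obstruction. Suppose $g\ge W_0$ divides $W$. Split the crowd into teams of $g$ workers, and run the schemes independently in each team. Every worker then has at most $g-1$ possible partners, and the right-hand inequalities hold with $g$ in place of $W$. Adding independent workers with arbitrary confusion matrices also preserves indistinguishability.

## 6. Related Work

The baseline model is due to Dawid and Skene (1979). Jagabathula et al. (2017), Kleindessner and Awasthi (2018), and Ma and Olshevsky (2020) study label aggregation in the presence of adversarial workers. Chen et al. (2018) propose removing labels duplicated by collusion. Song et al. (2021) provide the guarantees for changing partners that motivate this study. Our results are consistent with their theorems, since indistinguishable schemes share all pairwise parameters.

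Given $Y$, binary labels in our model form a generalized divide and color process. Steif and Tykesson (2019, Theorem 2.1) show that such a process need not determine the scheme from three workers onward if the two labels are equally likely, and from four onward otherwise. Their three-worker example has collusion rates $1/3$ and $2/3$. Their Lemma 2.2 shows that the expected number of blocks of each size is determined if the process is known for every label probability. A requester sees only the finitely many rows of one confusion matrix.

Forsström and Steif (2021) compute the rank and range of the binary labeling map. For unequal label probabilities, they show that signed representations need only one nonsingleton block. Björnberg et al. (2020) prove uniqueness and nonuniqueness results for random partitions of an interval, and report a perturbative example of Holroyd. Csűrös (2014) describes the analogous ambiguity for four gene copies in genetics. Nonuniqueness itself is thus known. To our knowledge, earlier work does not show that the ambiguity among probability distributions covers almost the whole range of the collusion rate, or determine the cost of concealing a given profile.

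Several of our tools are borrowed. Lemma 5 follows from a known finiteness property of weighted power sums (Sergeev and Veselov, 2004; Brookner et al., 2016; Spink and Tseng, 2019), and we include its short proof. The dyadic telescoping in Lemma 6 is standard in approximation theory. The reweighting in Lemma 8 is a discrete Gram–Charlier expansion, which we control with the inequality of Bonami (1970).

Square-root laws also arise in steganography and covert communication (Ker, 2007; Bash et al., 2013). They limit the amount that can be hidden at a small nonzero statistical distance. Here the square root counts the decoys, and the distance is zero.

## 7. Conclusions and Future Work

When coalitions change between tasks, pairwise collusion probabilities can be learned while the fractions of colluders and of duplicated labels remain almost completely undetermined in the worst case. Neither the full likelihood nor gold tasks resolve the ambiguity. Estimating these fractions requires restrictions on the scheme or data beyond the labels.

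Three questions remain. First, we have not determined the optimal dependence on $\delta$ in Theorem 3 or whether the logarithms in Theorem 4 are needed. Second, our constants come from an algebraic existence argument and may be large, so the crowd size at which the ambiguity becomes severe in practice is unknown. Third, the decoys coordinate their signs, and it would be useful to know how much can be concealed with less coordination.

## Appendix A. Derivation of the Decoy Identities

We write $\tau$ for $\tau_y$. "Bounded" means bounded by a constant depending only on $\boldsymbol a$.

### A.1 A Monic Identity

**Lemma 5** *There are an integer $K\ge2$ and real polynomials $P_1,\dots,P_K$ such that, for every $y$ and $f\in\mathbb R^C$,*

$$f^K=\sum_{r=1}^K P_r\bigl(\tau(f),\dots,\tau(f^C)\bigr)\,f^{K-r}. \tag{5}$$

*Here $P_r$ is homogeneous of degree $r$ when its $j$th argument is given degree $j$.*

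**Proof.** Fix $y$. The forms $\tau(f),\dots,\tau(f^C)$ have no common complex zero other than $f=0$. Otherwise, grouping equal nonzero coordinates would give a nonsingular Vandermonde system with a positive null vector.

By the Nullstellensatz, the ideal of these forms contains every monomial of sufficiently high degree. Taking real parts gives the same conclusion over $\mathbb R$. By induction on the degree, $\mathbb R[f_1,\dots,f_C]$ is then a finite module over the algebra generated by the forms.

Each $f_l$ is therefore a root of a monic polynomial whose coefficients are polynomials in the forms. Keeping the homogeneous part that contains the leading term makes this relation homogeneous. Regard these relations as polynomials in $C+1$ common indeterminates, and multiply them over all $y$ and $l$. The product gives (5). ∎

### A.2 From Coalitions to Contrasts

A *$k$-expansion* of a function $F$ on $\Omega$ is an identity

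$$F\equiv\sum_{s:\,2^s\le k}\ \sum_{j=2}^{2K}w_{s,j}\,g_{s,j},$$

where the $g_{s,j}$ are polynomials in $x$ of size at most $k$. Its *cost* is $\sum_{s,j}4^s\|g_{s,j}\|_1$.

Costs are subadditive, and a $k$-expansion is also a $k'$-expansion for $k'\ge k$. Multiplication by a polynomial $g$ of size at most $k'$ turns a $k$-expansion into a $(k+k')$-expansion and multiplies the cost by at most $\|g\|_1$.

**Lemma 6** *For every $k\ge2$, the function $x_k-1$ has a $k$-expansion of cost at most $ck^2$.*

**Proof.** *Step 1: dyadic sizes.* Let $k=j2^s$ with $0\le j\le2K$. We show that cost $c4^s$ suffices. For $k\le1$ the function is zero. Otherwise, split a block of size $k$ into $j$ blocks of size $2^s$, skipping this split if $j=1$. Then halve blocks one at a time until only singletons remain.

By (1), each split changes the current monomial by a contrast times a sum of two monomials of size at most $k$. There is at most one split at scale $s$, and there are $j2^{s-s'-1}$ splits at each scale $s'<s$. The total cost is at most

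$$2\cdot4^s+2\sum_{s'<s}j2^{s-s'-1}4^{s'}\le(2+j)4^s.$$

*Step 2: finite differences.* Let $f=u^{2^s}-1$, and let $t\ge0$ be an integer. We show that $\tau(u^tf^K)$ has a $(t+K2^s)$-expansion of cost at most $c4^s$. For $0\le r\le K$,

$$\tau(u^tf^r)=\sum_{i=0}^r(-1)^{r-i}\binom ri x_{t+i2^s}$$

has size at most $t+r2^s$ and norm at most $2^r$. If $t=0$ and $r\ge1$, the coefficients sum to zero. Step 1 then gives an $r2^s$-expansion of $\tau(f^r)$ of cost at most $c4^s$.

Multiply (5) by $u^t$ and apply $\tau$. This writes $\tau(u^tf^K)$ as a fixed linear combination of products

$$\tau(f^{j_1})\cdots\tau(f^{j_q})\,\tau(u^tf^{K-r}),\qquad j_1+\dots+j_q=r\ge1.$$

Expanding the first factor of each product and multiplying by the others proves the claim.

*Step 3: general sizes.* By Step 1 we may assume $k>2K$. Let $s^*$ be the largest integer with $\lfloor k/2^{s^*}\rfloor\ge K$, so that $\lfloor k/2^{s^*}\rfloor<2K$. For $0\le s\le s^*$, take the nodes

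$$t_{s,i}=2^s(\lfloor k/2^s\rfloor-i),\qquad 0\le i<K.$$

Let $\ell_{s,i}$ be the Lagrange weights satisfying $\sum_i\ell_{s,i}\phi(t_{s,i})=\phi(k)$ for all polynomials $\phi$ of degree less than $K$. They are bounded, because the nodes have spacing $2^s$ and $0\le k-t_{s,0}<2^s$. Put $Q_s(u)=\sum_i\ell_{s,i}u^{t_{s,i}}$. Then $Q_0(u)=u^k$.

For $s<s^*$, the exponents in $Q_s-Q_{s+1}$ are nonnegative multiples of $2^s$ in $(k-K2^{s+1},k]$. Hence this difference is a power of $u$ times $R(u^{2^s})$, where $R$ has degree less than $2K$ and bounded coefficients. The coefficient sequence of $R$ annihilates all polynomials of degree less than $K$, so $R$ vanishes to order at least $K$ at $1$.

It follows that $Q_s-Q_{s+1}$ is a combination, with bounded coefficients, of at most $K$ terms $u^t(u^{2^s}-1)^K$ with $t\ge0$ and $t+K2^s\le k$. Finally,

$$x_k-1\equiv\sum_{s<s^*}\tau\bigl(Q_s(u)-Q_{s+1}(u)\bigr)+\sum_i\ell_{s^*,i}\,(x_{t_{s^*,i}}-1).$$

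Apply Step 2 to the first sum and Step 1 to the second. The total cost is at most $c4^{s^*}\le ck^2$. ∎

### A.3 Change of Scale

Let $X_{s,j}$, for $s\ge0$ and $j\ge2$, be indeterminates. For a polynomial $F=\sum_\alpha F_\alpha X^\alpha$, let $F(w)$ denote its value at $X_{s,j}=w_{s,j}$. With $\rho_s$ as in (2), define

$$\|F\|_\rho=\sum_\alpha|F_\alpha|\prod_{s,j}\rho_s^{\alpha_{s,j}}.$$

This norm is submultiplicative. The degree of $F$ means its ordinary total degree.

**Lemma 7** *There is an integer $d\ge2$, depending only on $\boldsymbol a$, such that the following holds for all $0\le s\le h$ and $2\le j\le2K$. Some polynomial $G_{s,j}$ of degree at most $d$, in the variables $X_{s',j'}$ with $s'\le h+d$ and $j'\le d$, satisfies*

$$w_{s,j}\equiv G_{s,j}(w),\qquad \|G_{s,j}\|_\rho\le c\,4^{s-h}.$$

**Proof.** Let $\mathcal R$ be the real polynomial ring in all the $X_{s,j}$, and let $\mathfrak m$ be the ideal they generate. Let $\mathcal I=\{F:F(w)\equiv0\}$. All contrasts vanish at $u=\mathbf 1$, so $\mathcal I\subset\mathfrak m$.

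Define a ring endomorphism $\sigma$ by $\sigma X_{s,j}=X_{s+1,j}$. The map $(y,u)\mapsto(y,u^2/\tau(u^2))$ sends $\Omega$ to itself, and composing $w_{s,j}$ with it gives $w_{s+1,j}$. Thus $\sigma$ preserves $\mathcal I$, and it acts on

$$\mathcal Q=\mathcal R/(\mathcal I+\mathfrak m^{12}).$$

Let $\mathfrak n$ be the image of $\mathfrak m$ in $\mathcal Q$. We first show that $\mathfrak n$ is spanned by finitely many eigenvectors of $\sigma$ with eigenvalues at least $4$.

On $\Omega$ we have $x_k=(1+w_{0,k})/(1-w_{0,k})$ for $k\ge2$. Accordingly, set $\bar x_0=\bar x_1=1$ and

$$\bar x_k=(1+X_{0,k})(1-X_{0,k})^{-1}\in1+\mathfrak n.$$

Every polynomial identity between the $x_k$ and $w_{s,j}$ on $\Omega$ also holds between the $\bar x_k$ and $X_{s,j}$ in $\mathcal Q$. Indeed, clearing the denominators $1-X_{0,k}$ produces an element of $\mathcal I$, and these denominators are units in $\mathcal Q$.

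Take $f=u-1$ in (5), raise the identity to the twelfth power, multiply by $u^k$, and apply $\tau$. The left side is $\Delta^{12K}x_k$, where $\Delta$ is the forward difference in $k$. Each term on the right contains twelve factors $P_r$. These factors have no constant term, and their arguments $\Delta^jx_0$, $j\ge1$, correspond to elements of $\mathfrak n$. Hence $\Delta^{12K}\bar x_k=0$ for all $k\ge0$.

Thus $\bar x_k-1$ is a polynomial in $k$ with coefficients in $\mathfrak n$. So is $\log\bar x_k$, since its defining series terminates. The latter polynomial vanishes at $k=0$ and $k=1$, and therefore

$$\log\bar x_k=\sum_{r=2}^{r_0}(k^r-k)\kappa_r$$

for some finite $r_0$ and some $\kappa_r\in\mathfrak n$. By (1), in $\mathcal Q$ we have

$$\log\frac{1+X_{s,j}}{1-X_{s,j}}=\log\bar x_{j2^s}-j\log\bar x_{2^s}=\sum_{r=2}^{r_0}(j^r-j)\,2^{sr}\kappa_r. \tag{6}$$

Inverting (6) expresses each $X_{s,j}$ as a polynomial in the $\kappa_r$ without constant term. So $\mathfrak n$ is spanned by the finitely many monomials in the $\kappa_r$ of degrees $1$ to $11$. Applying $\sigma$ to (6) with $s=0$ and comparing with $s=1$, for all $j\ge2$, gives $\sigma\kappa_r=2^r\kappa_r$. The nonzero monomials are the required eigenvectors.

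Choose representatives $\Phi_t\in\mathfrak m$ of these eigenvectors, with eigenvalues $\Lambda_t\ge4$. There are fixed polynomials $A_j,B_t\in\mathfrak m^{12}$ and numbers $b_{j,t}$ such that, modulo $\mathcal I$,

$$X_{0,j}=A_j+\sum_t b_{j,t}\Phi_t\quad(2\le j\le2K),\qquad \Phi_t=B_t+\Lambda_t^{-1}\sigma\Phi_t.$$

Apply $\sigma^s$ to the first relation and iterate the second. Modulo $\mathcal I$, the variable $X_{s,j}$ equals

$$G_{s,j}=\sigma^sA_j+\sum_t b_{j,t}\Bigl(\sum_{s'=s}^{h-1}\Lambda_t^{s-s'}\sigma^{s'}B_t+\Lambda_t^{s-h}\sigma^h\Phi_t\Bigr).$$

Let $d\ge2$ bound the degrees and all variable indices of the finitely many polynomials $A_j,B_t,\Phi_t$. Every monomial of $A_j$ or $B_t$ has degree at least $12$. After applying $\sigma^{s'}$, these polynomials therefore have norm at most $c\rho_{s'+d}^{12}\le c8^{s'-h}$. Also $\|\sigma^h\Phi_t\|_\rho\le c$. Hence

$$\|G_{s,j}\|_\rho\le c\Bigl(8^{s-h}+\sum_{s'=s}^{h-1}4^{s-s'}8^{s'-h}+4^{s-h}\Bigr)\le c\,4^{s-h}.\qquad∎$$

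### A.4 Size of the Reweighting

We use Bonami's inequality in the following form (O'Donnell, 2014, Theorem 9.21). If $\chi$ is a multilinear polynomial of degree at most $k$ in independent fair signs and $q\ge2$, then $\|\chi\|_{L^q}\le(q-1)^{k/2}\|\chi\|_{L^2}$.

**Lemma 8** *Let $1\le r\le J$, and let $F$ have degree at most $dr$ in the variables corresponding to the gadget types of the pool. There is a function $\chi_F(\xi)$ such that*

$$\mathbb E[\chi_F\,x^\xi]\equiv F(w)\beta,\qquad \|\chi_F\|_{L^{2J/r}}\le\|F\|_\rho.$$

**Proof.** By linearity and the triangle inequality, it suffices to treat $F=X^\alpha$. Let $\chi_F$ be the average of $\xi_S$ over all sets $S$ containing exactly $\alpha_{s,j}$ gadgets of each type $(s,j)$. Such sets exist because $\alpha_{s,j}\le dJ\le N_s$. The identity follows from (4).

The functions $\xi_S$ are orthonormal. With $q=2J/r$, Bonami's inequality and $\binom Nk\ge(N/k)^k$ give

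$$\|\chi_F\|_{L^q}\le\prod_{s,j}q^{\alpha_{s,j}/2}\binom{N_s}{\alpha_{s,j}}^{-1/2}\le\prod_{s,j}\Bigl(\frac{q\alpha_{s,j}}{N_s}\Bigr)^{\alpha_{s,j}/2}\le\prod_{s,j}\rho_s^{\alpha_{s,j}}.$$

The last step uses $q\alpha_{s,j}\le2dJ$ and (2). ∎

## Appendix B. Proof of Theorems 1–4

### B.1 Proof of Theorem 1

Let $\mathcal B$ be the finite set of monomials $x^\mu$ with all $\mu_i\ge2$, $\sum_i\mu_i\le n$ and $\sum_i\mu_i^2\le V$. It contains $1$ and every $x^{\lambda^i}$. For $x^\mu\in\mathcal B$, write

$$x^\mu-1=\sum_i(x_{\mu_i}-1)\prod_{i'<i}x_{\mu_{i'}}$$

and apply Lemma 6 to each difference. A monomial of size at most $\mu_i$ has sum of squared indices at most $\mu_i^2$, so all the resulting monomials lie in $\mathcal B$. The total cost is at most $cV$, and only scales with $4^s\le V$ occur.

Let $h$ be the least integer with $4^h\ge c_0V$, where $c_0\ge1$ is a sufficiently large constant. Set $J=\lceil\log_4(4M/\delta)\rceil$. By (3), the pool has $D\le c\sqrt V\log(M/\delta)$ workers, so we may assume $W\ge n+D$.

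Fix one of the profiles, $\lambda$. Subtract the expansion of $x^\lambda-1$ from that of $x^\mu-1$, and apply Lemma 7. For every $x^\mu\in\mathcal B$, this gives

$$x^\mu\equiv x^\lambda+\sum_{x^{\mu'}\in\mathcal B}\Gamma_{\mu,\mu'}(w)\,x^{\mu'},\qquad \sum_{\mu'}\|\Gamma_{\mu,\mu'}\|_\rho\le cV4^{-h}\le\frac14, \tag{7}$$

where each $\Gamma_{\mu,\mu'}$ has degree at most $d$.

Start from the monomial $1$, and apply (7) a total of $J$ times, each time to the monomials in the last sum. By submultiplicativity,

$$1\equiv x^\lambda\Bigl(1+\sum_{r=1}^{J-1}F_r(w)\Bigr)+\sum_{x^\mu\in\mathcal B}R_\mu(w)\,x^\mu, \tag{8}$$

where

$$\deg F_r\le dr,\qquad \|F_r\|_\rho\le4^{-r},\qquad \deg R_\mu\le dJ,\qquad \sum_\mu\|R_\mu\|_\rho\le4^{-J}.$$

Multiply (8) by $\beta$ and use Lemma 8. With $\psi=1+\sum_{r=1}^{J-1}\chi_{F_r}$, we obtain

$$\beta\equiv x^\lambda\,\mathbb E[\psi\,x^\xi]+\sum_\mu x^\mu\,\mathbb E[\chi_{R_\mu}x^\xi]. \tag{9}$$

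By Lemma 8 with $r=J$, the last sum has coefficient norm at most $\sum_\mu\mathbb E|\chi_{R_\mu}|\le4^{-J}$.

Next we bound the negative part $\psi_-$. Since $\sum_r2^{-r}\le1$ and $(t-1)_+\le t^q$ for $t\ge0$ and $q\ge1$,

$$\psi_-\le\sum_r\bigl(|\chi_{F_r}|-2^{-r}\bigr)_+\le\sum_r2^{-r}\bigl(2^r|\chi_{F_r}|\bigr)^{2J/r}.$$

Lemma 8 then gives

$$\mathbb E\psi_-\le\sum_r2^{-r}(2^r4^{-r})^{2J/r}\le4^{-J}.$$

Thus, for $\lambda=\lambda^i$, equation (9) has the form

$$\beta\equiv x^{\lambda^i}\beta_i+e_i,$$

where $\beta_i=\mathbb E[\psi_+x^\xi]$ has nonnegative coefficients and $\|e_i\|_1\le2\cdot4^{-J}$. All terms have size at most $n+D$, and $\beta$ does not depend on $i$.

Let $e=\sum_i|e_i|$, with absolute values taken coefficientwise, and define

$$\nu_i=\frac{x^{\lambda^i}\beta_i+e_i+e}{1+\|e\|_1}\equiv\frac{\beta+e}{1+\|e\|_1}.$$

Each $\nu_i$ has nonnegative coefficients and size at most $W$. Evaluating at $u=\mathbf 1$ shows that its coefficients sum to one. By Section 3.1, these polynomials define mutually indistinguishable exchangeable schemes.

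Since $\beta_i$ has size at most $D\le W-n$, every monomial of $x^{\lambda^i}\beta_i$, padded to $W$ workers, contains $\lambda^i$, including its singletons. The remaining probability is at most

$$\|e_i+e\|_1\le2\|e\|_1\le4M\cdot4^{-J}\le\delta.$$

Every coalition comes from $\mathcal B$, from a gadget, or from padding. Its size is therefore at most $\max\{\sqrt V,d2^{h+d}\}\le c\sqrt V$. ∎

### B.2 Proof of Theorem 2

Write $p=a_{Y,1}$ and $\omega=p(1-p)\le1/4$. Define

$$U=\frac{\sum_iI(L_i=1)-pW}{2\sqrt v},\qquad S_v=\frac12\Bigl(1-\frac{\sin U}{U}-\frac\omega{22}\Bigr),$$

with $\sin 0/0=1$. Then $|S_v|\le1$. Condition on $Y$ and $\pi$, and put $A=1-\mathbb E[\sin U/U]$.

If $V(\pi)\le v$, the inequality $\sin t/t\ge1-t^2/6$ gives

$$A\le\frac{\mathbb EU^2}6=\frac{\omega V(\pi)}{24v}\le\frac\omega{24}.$$

Now suppose $V(\pi)\ge3v/2$, and put $b_B=|B|/(2\sqrt v)$, so that $\sum_Bb_B^2\ge3/8$. We have $\sin U/U=\int_0^1\cos(tU)\,dt$ and $|1-p+pe^{\mathrm i\phi}|^2=1-2\omega(1-\cos\phi)$. Independence of the coalition labels yields

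$$A\ge\int_0^1\Bigl[1-\exp\Bigl(-\omega\sum_B\bigl(1-\cos(tb_B)\bigr)\Bigr)\Bigr]dt.$$

*Case 1: all $b_B\le1$.* Since $1-\cos\phi\ge11\phi^2/24$ for $|\phi|\le1$, the sum over $B$ is at least $11t^2/64$. Using $1-e^{-z}\ge0.97z$ on $[0,11/256]$, we get $A\ge0.97\cdot11\omega/192>\omega/20$.

*Case 2: some $b_B>1$.* Keep only that coalition. Using $1-e^{-z}\ge3z/4$ on $[0,1/2]$, we get

$$A\ge\frac{3\omega}4\Bigl(1-\frac{\sin b_B}{b_B}\Bigr)\ge\frac{3\omega}4(1-\sin1)>\frac\omega{20}.$$

Both $1/22-1/24$ and $1/20-1/22$ are at least $1/264$. Averaging over $Y$ proves the two conditional bounds.

Finally, indistinguishable schemes give the same mean of $S_v$. Hence

$$\gamma-2\nu'\bigl(V(\pi)<3v/2\bigr)\le\mathbb ES_v\le-\gamma+2\nu\bigl(V(\pi)>v\bigr),$$

which proves the last assertion. ∎

### B.3 Proof of Theorem 3

The upper bound is Theorem 1 with $M=2$. For the lower bound, suppose $D^2\le V(\lambda)/6$, and put $v=2V(\lambda)/3$. A partition of $n+D$ workers that contains $\lambda'$ has $V(\pi)\le V(\lambda')+D^2\le v$. One that contains $\lambda$ has $V(\pi)\ge3v/2$. If the required schemes existed, Theorem 2 would give $2\delta\ge\gamma$, a contradiction. ∎

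### B.4 Proof of Theorem 4

*Lower bounds on the error.* Take $k=2$ for $\mathrm{col}$ and $k=\lceil(W/\log^2W)^{1/3}\rceil$ for $\mathrm{dup}$. With $c$ from Theorem 1, let $n$ be the largest multiple of $k$ not exceeding $W-c\sqrt{kW}\log(2W)$. It is positive for large $W$.

Apply Theorem 1 with $\delta=1/W$ and $V=kW$ to two profiles: $n$ singletons, and $n/k$ coalitions of size $k$. Put

$$\varepsilon=\frac{W-n+1}W=O\bigl(\sqrt{k/W}\,\log W\bigr).$$

Under the first scheme, both $\mathbb E\,\mathrm{col}$ and $\mathbb E\,\mathrm{dup}$ are at most $\varepsilon$. Under the second, $\mathbb E\,\mathrm{col}\ge1-\varepsilon$ and $\mathbb E\,\mathrm{dup}\ge1-1/k-\varepsilon$.

The data have the same distribution under both schemes for every $T$. By the triangle inequality, any estimator has expected error at least half the difference of the targets under one of them. Thus

$$R^{\mathrm{col}}_{W,T}\ge\frac12-\varepsilon,\qquad R^{\mathrm{dup}}_{W,T}\ge\frac12-\frac1{2k}-\varepsilon.$$

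Substituting the two choices of $k$ gives the right-hand inequalities.

*Upper bounds on the error.* For each $f$, we choose $\eta$ and $v$ such that

$$f(\pi)\le\eta\ \Rightarrow\ V(\pi)\le v,\qquad f(\pi)\ge1-\eta\ \Rightarrow\ V(\pi)\ge3v/2. \tag{10}$$

If $b$ workers collude, then $W+b\le V(\pi)\le W+b^2$. For $\mathrm{col}$ and $W\ge16$, we can therefore take $\eta=W^{-1/2}/2$ and $v=5W/4$. We also have $b\le2W\,\mathrm{dup}(\pi)$ and, by Cauchy–Schwarz, $V(\pi)\ge W^2/|\pi|$. For $\mathrm{dup}$, we can take $\eta=W^{-1/3}/4$ and $v=2W^{4/3}$.

Let $\theta=\mathbb E_\nu f$ and $\zeta=\gamma\eta/4$. Using only the first task, set $\hat\theta=1/2+\zeta S_v/2$.

If $\theta\le\zeta$, Markov's inequality gives $\nu(f>\eta)\le\gamma/4$. By (10) and Theorem 2, $\mathbb ES_v\le-\gamma/2$. Since $\hat\theta\ge\theta$ always holds in this case,

$$\mathbb E|\hat\theta-\theta|\le\mathbb E\hat\theta\le\frac12-\frac{\zeta\gamma}4.$$

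The case $\theta\ge1-\zeta$ is symmetric. In the remaining case, $|\hat\theta-\theta|\le1/2-\zeta/2$. Hence $R^f_{W,T}\le1/2-\gamma^2\eta/16$, which gives the left-hand inequalities. ∎

## References

Boulat A. Bash, Dennis Goeckel, and Don Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications*, 31(9):1921–1930, 2013.

Jakob E. Björnberg, Cécile Mailler, Peter Mörters, and Daniel Ueltschi. Characterising random partitions by random colouring. *Electronic Communications in Probability*, 25, 2020. arXiv:1907.05960.

Aline Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

Aaron Brookner, David Corwin, Pavel Etingof, and Steven V Sam. On Cohen–Macaulayness of $S_n$-invariant subspace arrangements. *International Mathematics Research Notices*, 2016(7):2104–2126, 2016.

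Peng-Peng Chen, Hai-Long Sun, Yi-Li Fang, and Jin-Peng Huai. Collusion-proof result inference in crowdsourcing. *Journal of Computer Science and Technology*, 33(2):351–365, 2018.

Miklós Csűrös. Non-identifiability of identity coefficients at biallelic loci. *Theoretical Population Biology*, 92:22–29, 2014.

Alexander P. Dawid and Allan M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society: Series C*, 28(1):20–28, 1979.

Malin Palö Forsström and Jeffrey E. Steif. An analysis of the induced linear operators associated to divide and color models. *Journal of Theoretical Probability*, 34, 2021. arXiv:1911.00513.

Srikanth Jagabathula, Lakshminarayanan Subramanian, and Ashwin Venkataraman. Identifying unreliable and adversarial workers in crowdsourced labeling tasks. *Journal of Machine Learning Research*, 18:1–67, 2017.

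Andrew D. Ker. A capacity result for batch steganography. *IEEE Signal Processing Letters*, 14(8):525–528, 2007.

Matthäus Kleindessner and Pranjal Awasthi. Crowdsourcing with arbitrary adversaries. In *Proceedings of the 35th International Conference on Machine Learning*, 2018.

Qianqian Ma and Alex Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. *Advances in Neural Information Processing Systems*, 33, 2020.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Alexander N. Sergeev and Alexander P. Veselov. Deformed quantum Calogero–Moser problems and Lie superalgebras. *Communications in Mathematical Physics*, 245:249–278, 2004.

Changyue Song, Kaibo Liu, and Xi Zhang. Collusion detection and ground truth inference in crowdsourcing for labeling tasks. *Journal of Machine Learning Research*, 22:1–45, 2021.

Hunter Spink and Dennis Tseng. Incidence strata of affine varieties with complex multiplicities. arXiv:1903.05011, 2019.

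Jeffrey E. Steif and Johan Tykesson. Generalized divide and color models. *ALEA, Latin American Journal of Probability and Mathematical Statistics*, 16, 2019. Theorem numbers refer to arXiv:1702.04296v1.
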